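# Federated Neural Bandits: ReLU Networks Can Be Merged, Smooth Networks Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated neural bandits, $N$ agents model a common reward function with neural networks (NNs) and collaborate without sharing raw observations. In the guarantee of Dai et al. (2023), the whole benefit of federation comes from exchanging covariance matrices over the NN parameters. This paper asks whether locally trained NNs alone can replace pooled training when the agents' contexts differ arbitrarily. In the neural tangent kernel regime, the answer depends on the activation.

For ReLU, we merge the local NNs in one shot. On $M$ observations, the merged confidence interval is at most $O(\log^{1/4}M)$ times wider than the pooled one. This holds at every input, for every partition of the data and in every dimension. With a different unknown context distribution at each agent, the resulting algorithm attains the centralized regret $\widetilde O(\sqrt{\widetilde dNT}+N)$ in $O(\log K\log\log T)$ rounds. Here $\widetilde d$ is the effective dimension, $T$ is the horizon and $K$ is the number of arms. Each agent uploads only polylogarithmically many NNs.

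For smooth activations, and for linear models, this is impossible. A protocol that exchanges $T^{o(1)}$ NNs can be forced to suffer regret $\Omega(N\sqrt{\widetilde dT})$, as if the agents had not communicated.

## 1 Introduction

In a contextual bandit problem, an agent repeatedly receives $K$ contexts, selects one and observes a noisy reward. *Neural contextual bandit* algorithms predict the reward with an NN (Zhou et al., 2020). Their regret is measured through the effective dimension $\widetilde d$ of the *neural tangent kernel* (NTK) on the received contexts (Jacot et al., 2018). For a single agent, the best bound of this form is $\widetilde O(\sqrt{\widetilde dT})$ (Valko et al., 2013; Kassraie & Krause, 2022).

Dai et al. (2023) introduced the federated version of this problem. Their algorithm FN-UCB combines two upper confidence bounds. The first reproduces pooled training by exchanging $p_0\times p_0$ matrices, where $p_0$ is the number of NN parameters. The second averages the NNs that the agents train locally. FN-UCB uses $\widetilde O(\widetilde d\sqrt N)$ rounds and has regret
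$$\widetilde O\big(\widetilde d\sqrt{TN}+\widetilde d_{\max}N\sqrt T\big),$$
where $\widetilde d_{\max}$ is the largest effective dimension of a single agent. The second term comes from the local NNs and shows no gain from federation. Yet aggregating these NNs helps considerably in their experiments, and the full matrices are too large to send for a realistic NN. Other federated methods share matrices or raw contexts, require a common context distribution or action set, or run a distributed optimizer for many rounds (App. A).

We therefore ask: **can locally trained NNs, combined once, be as good as an NN trained on the pooled data?** There are two obstacles. First, the right weights and the right regularization depend on the input, because one input may be familiar to a single agent and another to all of them. Second, pooled data can determine a prediction that no agent can make alone. In a linear model, two agents may see two subspaces whose sum contains the query.

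We remove the first obstacle with a rule that weights each agent by the largest weight decay it can afford at the query. We then show that the second obstacle is almost absent for ReLU and unavoidable for smooth activations.

- **Merging.** For ReLU, the merged confidence interval matches the pooled one up to a factor $O(\log^{1/4}M)$. The constant depends on neither the dimension nor the number of agents (Theorem 1). No convex combination of local NNs improves the exponent (Proposition 1).
- **Regret.** Our algorithm, FN-Merge, exchanges no covariance matrices and no raw observations. With heterogeneous stochastic contexts, every subset of agents simultaneously obtains the centralized regret bound for its own contexts, in $O(\log K\log\log T)$ rounds (Theorem 2). With the arbitrary contexts of Dai et al., its regret is $\widetilde O(\sqrt{\widetilde dNT}+\widetilde dN)$ in $\widetilde O(\widetilde d)$ rounds (Theorem 3).
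- **Separation.** For every smooth kernel, any speedup requires polynomially many NNs in $T$ (Theorem 4). So Theorem 2 cannot follow from an analysis that treats the neural tangent features as generic linear features.

## 2 Background and Problem Setting

Contexts are unit vectors in a domain $\mathcal X\subset\mathbb R^d$. In iteration $t\in[T]$, agent $i\in[N]$ receives a set $\mathcal X_{t,i}$ of $K\ge2$ contexts. It selects $x_{t,i}\in\mathcal X_{t,i}$ and observes $h(x_{t,i})$ plus independent, centered, $1$-sub-Gaussian noise. The regret of a subset $S\subseteq[N]$ is
$$R_T(S)=\sum_{i\in S}\sum_{t=1}^T\Big(\max_{x\in\mathcal X_{t,i}}h(x)-h(x_{t,i})\Big),\qquad R_T=R_T([N]).$$
We write $C_T$ for the number of communication rounds and put $n=TKN$.

The contexts are *stochastic* if the sets $\mathcal X_{t,i}$ are independent and their law depends only on $i$. These $N$ laws are unknown and may be unrelated. The contexts are *arbitrary* if they are any sequences fixed in advance.

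**Kernels.** The NTK has the form $\kappa(\langle x,x'\rangle)=\langle\phi(x),\phi(x')\rangle$, where $\kappa(t)=\sum_{j\ge0}b_jt^j$ and $b_j\ge0$. We normalize $\kappa(1)=1$. We assume that $h$ lies in the associated reproducing kernel Hilbert space $\mathcal H$, with $\|h\|\le B$. Let $\mathbf H_S$ be the kernel matrix of all contexts received by the agents in $S$, and define
$$\gamma_S=\log\det(I+\mathbf H_S),\qquad \widetilde d_S=\gamma_S/\log(1+n),\qquad \widetilde d=\widetilde d_{[N]}.$$
Up to a constant, $\widetilde d$ is the effective dimension of Dai et al. Our constants may depend on $\kappa$ and $B$, but never on $d$. The notation $\widetilde O$ hides powers of $\log n$.

**Definition 1.** The kernel is *rough* on $\mathcal X$, with constant $A$, if the following hold.

- (R1) $\|\phi(x)-\phi(x')\|^2\le A\|x-x'\|$ for all $x,x'\in\mathcal X$.
- (R2) For every $x\in\mathcal X$ and $s\ge1$, some $\psi\in\mathcal H$ satisfies $\psi(x)=1$, $\|\psi\|^2\le A\sqrt s$, and $|\psi(x')|\le\exp(-s\|x-x'\|^2)$ on $\mathcal X$.

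The kernel is *smooth* if $1-\kappa(1-z)=az+O(z^{1+\beta})$ as $z\downarrow0$, for some $a>0$ and $\beta\in(0,1]$.

**Lemma 1** (proof in App. B). *In each of the following cases, the kernel is rough with a constant independent of $d$.*

*(a) All inner products in $\mathcal X$ are nonnegative, and $1-\kappa(1-z)\asymp\sqrt z$ on $[0,1]$. The ReLU NTK of every depth $L\ge2$ satisfies the second condition.*

*(b) $\mathcal X$ is the whole sphere and $\kappa$ is the ReLU NTK of depth $L\ge3$.*

Appending a bias coordinate, $x\mapsto(x,1)/\sqrt2$, makes all inner products nonnegative. On the other side, every nonconstant kernel with $\kappa''(1)<\infty$ is smooth. This includes the linear kernel and the NTKs of tanh, softplus and GELU.

**Training.** We work with NNs linearized at initialization. Agent $i$ has its own initialization $\theta_0^i$ and neural tangent features $\phi_i(x)=g(x;\theta_0^i)/\sqrt m$, normalized in the same way as $\kappa$. Here $g$ is the gradient of the NN and $m$ is its width. *Training with weight decay $\rho$* on data $(x_a,y_a)$ means minimizing $\sum_a(\langle\phi_i(x_a),\theta\rangle-y_a)^2+\rho\|\theta\|^2$.

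**Assumption 1.** The initializations are independent of the contexts and the noise. With probability at least $1-1/n$, every agent $i$ and every pair $x,x'$ of the $n$ contexts satisfy
$$|\langle\phi_i(x),\phi_i(x')\rangle-\kappa(\langle x,x'\rangle)|\le1/(36NT).$$

For ReLU networks, width $\mathrm{poly}(L)\,\varepsilon^{-4}\log(1/\delta)$ gives kernel error at most $\varepsilon$ on a fixed pair of inputs with probability $1-\delta$ (Arora et al., 2019, Theorem 3.1). Polynomial width therefore suffices. We need no lower bound on the eigenvalues of the kernel matrix.

**Confidence intervals.** For inputs $X=(x_1,\dots,x_M)$, a query $x$ and weights $w\in\mathbb R^M$, let
$$F_{X,\rho}(w)=\Big\|\phi(x)-\sum_aw_a\phi(x_a)\Big\|^2+\rho\|w\|^2,\qquad \sigma^2_{X,\rho}(x)=\min_wF_{X,\rho}(w).\tag{1}$$
The minimizer gives the prediction $\sum_aw_ay_a$ of the infinitely wide NN trained with weight decay $\rho$. The quantity $\sigma_{X,\rho}(x)\le1$ is the Gaussian process posterior standard deviation, which is the usual exploration bonus. It can only decrease when inputs are added.

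If $X$ and $w$ are independent of the noise, then Cauchy–Schwarz and the sub-Gaussian tail bound give, with probability at least $1-\delta$,
$$\Big|\sum_aw_ay_a-h(x)\Big|\le\Big(B+\sqrt{2\log(2/\delta)/\rho}\Big)\sqrt{F_{X,\rho}(w)}.\tag{2}$$

## 3 Federated Neural Merging (FN-Merge)

### 3.1 Overview of FN-Merge

In a communication round, each agent trains a small collection of NNs on its own data and publishes them through the server. To assess a context, an agent evaluates the published NNs on it and merges their outputs into a confidence interval. The intervals are used to eliminate arms and to direct exploration.

We describe the merging rule for any regularization parameter $\lambda>0$. The bandit algorithm uses $\lambda=1$.

### 3.2 The Local Reports

Let $\mathcal R=\{\lambda2^{-l}:0\le l\le\lceil\log_2N\rceil\}$ and $q=\lceil200\log n\rceil$. For each $\rho\in\mathcal R$, agent $i$ trains $q+1$ NNs on its inputs $X_i$ with weight decay $\rho$.

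- The first NN, $\mu_{i,\rho}$, is trained on the rewards.
- For each $l\in[q]$, the agent draws a random function $u_l(x)=\langle\phi_i(x),\xi_l\rangle$. It trains a *probe* $\widehat u_l$ on the targets $u_l(x_a)+\sqrt\rho\,z_{l,a}$. Here $\xi_l$ and $z_{l,a}$ are fresh standard Gaussians.

The agent publishes $\mu_{i,\rho}$ and all the functions $u_l,\widehat u_l$. Its *report* at $x$ consists of $\mu_{i,\rho}(x)$ and the variance estimate
$$v_{i,\rho}(x)=\frac4q\sum_{l=1}^q\big(u_l(x)-\widehat u_l(x)\big)^2.$$
Write $\mu_{i,\rho}(x)=\sum_aw_ay_a$. We call the report *calibrated* if
$$F_{X_i,\rho}(w)\le v_{i,\rho}(x)\le9\,\sigma^2_{X_i,\rho}(x).\tag{3}$$
Exact posterior means and variances are calibrated. App. D.1 shows that the reports of FN-Merge are calibrated with high probability.

### 3.3 Weights between the Local NNs

Fix a query $x$. For a variance level $s$, let $\rho_i(s)$ be the largest $\rho\in\mathcal R$ with $v_{i,\rho}(x)\le s$, or $0$ if there is none. Define
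$$\bar\sigma^2(x)=\min\Big\{s:\sum_i\rho_i(s)\ge\lambda\Big\},\qquad \bar\mu(x)=\frac{\sum_i\rho_i\,\mu_{i,\rho_i}(x)}{\sum_i\rho_i},\qquad \rho_i=\rho_i(\bar\sigma^2(x)).\tag{4}$$
Agents with $\rho_i=0$ are omitted. The minimum exists because $s=v_{1,\lambda}(x)$ is feasible.

If only one agent has data near $x$, it supplies the whole of $\lambda$ and its ordinary NN is used. If all agents know $x$ equally well, each supplies about $\lambda/N$, and (4) averages $N$ under-regularized NNs. The rule moves between these cases separately at each query.

### 3.4 Arm Selection and Communication Cost

Let $\nu=B+\sqrt{2\log(2n^4)}$. To *filter* a set of contexts with a pair $(\mu,\sigma)$ means to keep those $x$ for which $\mu(x)+\nu\sigma(x)$ is at least the largest value of $\mu-\nu\sigma$ on the set.

**Stochastic contexts.** Epoch $e=1,2,\dots$ consists of $J=\lceil\log_2K\rceil$ blocks of $\ell_e=\lceil T^{1-2^{1-e}}\rceil$ iterations each. A communication round follows block $(e,j)$. It uses only the data of that block and produces $(\bar\mu_{e,j},\bar\sigma_{e,j})$. After epoch $e$, let $(\mu_e(x),\sigma_e(x))$ be the one of these $J$ pairs with the smallest $\bar\sigma_{e,j}(x)$. In block $(e,j)$, an agent acts as follows.

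1. Filter $\mathcal X_{t,i}$ successively with $(\mu_1,\sigma_1),\dots,(\mu_{e-1},\sigma_{e-1})$ to obtain $\mathcal A_e$.
2. Select $x\in\mathcal A_e$ with probability $p_{e,j}(x)\propto\prod_{j'<j}\bar\sigma^2_{e,j'}(x)$.

**Arbitrary contexts.** Each level $l=1,\dots,\lceil\log_2n\rceil$ has its own data, its own rounds, and a pair $(\bar\mu_l,\bar\sigma_l)$ that is initially $(0,1)$. An agent starts from $\mathcal X_{t,i}$ and visits the levels in order.

1. If a remaining context has $\bar\sigma_l(x)>2^{-l}$, select the first such context, file the observation at level $l$, and stop.
2. Otherwise, filter with $(\bar\mu_l,\bar\sigma_l)$ and continue. After the last level, select any remaining context.

Each agent signals the server after every $\lceil4^l/N\rceil$ observations that it files at level $l$. When the server has at least $N$ signals for a level at the end of an iteration, it starts a round for that level. The round uses all data of the level and resets its counters.

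In both versions, an agent uploads $O(\log n\log2N)$ parameter vectors per round and downloads the uploads of the other agents.

## 4 Theoretical Analysis

### 4.1 Theoretical Results

**Merging.** The first result compares (4) with pooled training (proof in App. C).

**Theorem 1.** *Let $X_1,\dots,X_N$ be any inputs in $\mathcal X$, and let $X$ be their concatenation, of length $M$. Suppose that all reports at $x\in\mathcal X$ are calibrated.*

*(a) For every kernel, $\bar\mu(x)=\sum_aw_ay_a$ with $F_{X,\lambda}(w)\le\bar\sigma^2(x)$. In particular, (2) applies with $\rho=\lambda$ and width $\bar\sigma(x)$.*

*(b) If the kernel is rough with constant $A$, then*
$$\sigma^2_{X,\lambda}(x)\le\bar\sigma^2(x)\le18(A+1)(A+4)\sqrt{\log(3+M/\lambda)}\;\sigma^2_{X,\lambda}(x).$$

The averaged bonus $N^{-1}\sum_i\sigma_{X_i,\lambda}(x)$ of FN-UCB satisfies no such bound. If one of two agents has no data, that bonus is at least $1/2$, however much data the other agent holds.

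**Regret Upper Bound and Communication Complexity.** The next two results are proved in App. D.

**Theorem 2.** *Suppose that the kernel is rough, Assumption 1 holds and the contexts are stochastic. Then FN-Merge uses $C_T=O(\log K\log\log T)$ rounds, and every $S\subseteq[N]$ satisfies*
$$\mathbb E\,R_T(S)=\widetilde O\Big(\sqrt{|S|\,T\;\mathbb E\widetilde d_S}+|S|\Big).$$

Taking $S=[N]$ gives the centralized bound. Taking $S=\{i\}$ shows that each agent keeps its single-agent guarantee, whatever contexts the others receive. The leading term cannot be improved in general: $K$ fixed orthogonal contexts have $\widetilde d\le K$ and form a $K$-armed bandit, whose minimax regret is $\Omega(\sqrt{KNT})$ for large $T$ (Lattimore & Szepesvári, 2020, Chapter 15).

**Theorem 3.** *Suppose that the kernel is rough, Assumption 1 holds and the contexts are arbitrary. Then, with probability at least $1-4/n$, FN-Merge satisfies*
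$$R_T=\widetilde O\Big(\sqrt{\widetilde dNT}+\widetilde dN\Big),\qquad C_T=\widetilde O(\widetilde d).$$

For $T\ge\widetilde dN$, this removes the second term in the bound of FN-UCB and improves the first by a factor $\sqrt{\widetilde d}$. It also saves a factor $\sqrt N$ in rounds.

**Lower Bound for Smooth Activations.** A sufficiently wide parameter vector can encode an entire dataset, so a lower bound must specify how NNs are used.

**Definition 2.** In a *$Q$-network protocol*, the agents publish at most $Q$ functions in total, adaptively and at any times. Each function has one of two forms:

- a *trained NN* $\sum_aw_a\kappa(\langle x_a,\cdot\rangle)$, where the $x_a$ are contexts of one agent and the coefficients are arbitrary;
- a *random NN*, which is a fresh centered Gaussian process with covariance $\kappa$.

An agent accesses its contexts only through the kernel values among them and the values of the published functions on them. All these numbers, and all rewards, may be shared for free. Computation and randomization are unrestricted.

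At infinite width, gradient descent from a linear combination of published NNs adds one trained NN to that combination, for any loss and any number of steps. The definition therefore covers federated averaging (McMahan et al., 2017), its proximal and momentum variants, ensembles and local fine-tuning. It also covers the algorithm of Theorem 2, with $Q=N\,\mathrm{polylog}(n)$.

**Theorem 4** (proof in App. E). *For every smooth kernel there are $c,C>0$ with the following property. Let $N,Q\ge1$ and $T\ge(2NQ)^C$. There is an integer $k$ such that every $Q$-network protocol has an instance with stochastic contexts, $d=Nk+1$, $K=2$ and $B=1$ on which*
$$\widetilde d\le5k\ \text{ always},\qquad \mathbb E\,R_T\ge cN\sqrt{kT}.$$

Independent agents already achieve $\widetilde O(N\sqrt{\widetilde dT})$. So, for a fixed large $N$, a polylogarithmic number of ReLU networks gives the centralized rate, whereas a small power of $T$ smooth networks gives no polynomial speedup in $N$.

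Finally, Theorem 1 has two limits. The second holds for arbitrary messages.

**Proposition 1** (proof in App. F). *Let $\lambda=1$.*

*(a) For the ReLU NTK, there are instances with $M$ arbitrarily large and $\sigma_{X,1}(x)=O(\log^{-1/4}M)$ on which every convex combination of local NNs, with any weight decays, has bias $\Omega(1)$ at $x$ for some $\|h\|=1$.*

*(b) For a smooth kernel, there are two-agent instances with $d=k+1$ and $M=\mathrm{poly}(k)$ on which estimating $\sigma^2_{X,1}(x)$ within a factor $k^{1/3}$, with probability $2/3$, requires $\Omega(k)$ bits of communication.*

### 4.2 Proof Sketch

The validity of the merged interval follows from convexity. For its width, consider a ball of radius $r$ around the query. By (R1), an agent with $n_i$ inputs in the ball can afford weight decay $rn_i$ at variance level $O(r)$. These amounts add across agents, so a large merged variance means that the ball holds few inputs in total. The function from (R2) then shows that the pooled variance is also large.

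For the regret, we arrange that the inputs used for an interval are independent of their own noise. Theorem 1 then lets us replace merged widths by pooled widths, whose sum is controlled by a log-determinant.

A smooth kernel is nearly linear on a small cap. In that cap we give the agents randomly rotated bases of subspaces that meet at a range of angles. The information that an agent needs from the others is carried by these angles. Exchanging $Q$ NNs produces only polynomials of degree $Q$ in their squared sines, and such polynomials cannot extract the signal at all angles at once.

## 5 Conclusion

Locally trained ReLU networks, merged once with input-dependent weights, recover the confidence intervals and the effective-dimension regret bound of pooled training under arbitrary heterogeneity. Smooth networks cannot do so unless polynomially many of them are exchanged.

The results have four limitations. They concern linearized NNs. Each architecture is compared with the centralized bound for its own kernel, so we do not claim that ReLU has smaller regret on a given problem. Merging takes place on predictions, so the download grows with $N$. Finally, we give no formal privacy guarantee.

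## Appendix A. Related Works

**Federated Bandits.** Wang et al. (2020) and Fan et al. (2023) exchange covariance matrices, and Yang et al. (2026) reduce their cost by sketching. For kernels with maximum information gain $\gamma$, Li et al. (2022) obtain regret $O(\gamma\sqrt{NT})$ with $O(N^2\gamma^3)$ scalars, including a dictionary of raw contexts. Amani et al. (2023) assume a common context distribution, and Pavlovic et al. (2024) assume a common fixed action set. Shi et al. (2024) allow heterogeneous distributions and exchange only models. They run a multi-round optimizer in each epoch, and their regret depends on its optimization error and on $\sqrt K$.

**Merging Local Models.** Zhang et al. (2015) average under-regularized kernel estimators trained on identically distributed data. Committee machines weight local Gaussian processes by their variances (Tresp, 2000; Deisenroth & Ng, 2015), but standard rules of this kind can be inconsistent (Bachoc et al., 2022). The convexity argument in Theorem 1(a) is related to covariance intersection (Julier & Uhlmann, 1997). We know of no earlier merging rule that is comparable with pooling at every input and for every partition.

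**Techniques.** The ReLU NTK is known to resemble the Laplace kernel (Chen & Xu, 2021; Bietti & Bach, 2021). Bounding a conditional variance with a bump function is the classical argument for local nondeterminism (Pitt, 1978), which we use with a dimension-free constant. Proposition 1(a) quantifies Lévy's observation that Brownian motion with an infinite-dimensional parameter is deterministic (McKean, 1963).

The probes are randomized prior functions (Osband et al., 2018; He et al., 2020). Batched elimination follows Ruan et al. (2021), and our sampling rule adapts the multiplicative algorithm for optimal design (see Cohen et al., 2019). The levels are due to Auer (2002), and the signals implement distributed counting (Cormode et al., 2008). Theorem 4 uses a Krylov reduction in the style of Chewi et al. (2023). Earlier round lower bounds, such as that of Arjevani & Shamir (2015), concern the computation of one common minimizer.

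## Appendix B. More Background and Proof of Lemma 1

Let $\kappa_0(t)=\frac12+\frac1\pi\arcsin t$ and $\kappa_1(t)=t\kappa_0(t)+\frac1\pi\sqrt{1-t^2}$. Both have nonnegative Taylor coefficients. Set $\Sigma_1=\Theta_1=t$ and
$$\Sigma_{l+1}=\kappa_1(\Sigma_l),\qquad\Theta_{l+1}=\Theta_l\,\kappa_0(\Sigma_l)+\Sigma_{l+1}.$$
After normalization, the ReLU NTK used by Dai et al. is $\kappa=(\Theta_L+\Sigma_L)/(L+1)$.

We have $\kappa_1(t)\ge t$ and $1-\kappa_0(t)\le\sqrt{1-t}$. Induction on $l$ therefore gives $1-\kappa(t)\le C\sqrt{1-t}$ on $[-1,1]$.

Write $\succeq$ for coefficientwise comparison. Since $\Theta_2\succeq t\kappa_0(t)$ and $\Theta_{l+1}\succeq\frac12\Theta_l$, we also have $1-\kappa(t)\ge c(1-t\kappa_0(t))\ge c'\sqrt{1-t}$ on $[0,1]$. This proves the claim about the ReLU NTK in (a).

Property (R1) follows in both cases from $\|\phi(x)-\phi(x')\|^2=2(1-\kappa(t))$ and $\|x-x'\|^2=2(1-t)$, where $t=\langle x,x'\rangle$. For (R2), the feature map $\bigoplus_j\sqrt{b_j}\,x^{\otimes j}$ shows that
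$$\Big\|\sum_jg_j\langle x,\cdot\rangle^j\Big\|^2\le\sum_jg_j^2/b_j.\tag{5}$$

**Case (a).** Let $\bar b(u)=\sum_{j\ge u}b_j$ for $u\ge1$. Then
$$\bar b(u)\le2\big(1-\kappa(1-1/u)\big)\le C/\sqrt u.\tag{6}$$
Hence $\sum_{j<u}jb_j\le\sum_{1\le l<u}\bar b(l)\le2C\sqrt u$. For $z\in[0,1]$, it follows that
$$c\sqrt z\le1-\kappa(1-z)\le\sum_jb_j\min(1,jz)\le2Cz\sqrt u+\bar b(u).$$
Taking $z$ to be a small constant multiple of $1/u$ gives $\bar b(u)\ge c'/\sqrt u$.

Put $\psi=\bar b(2s)^{-1}\sum_{j\ge2s}b_jt^j$, with $t=\langle x,\cdot\rangle$. Then $\psi(x)=1$, and (5) gives $\|\psi\|^2\le1/\bar b(2s)=O(\sqrt s)$. For $t\ge0$ we have $0\le\psi\le t^{2s}\le\exp(-s\|x-x'\|^2)$.

**Case (b).** The coefficient of $t^j$ in $t\kappa_0(t)$ is of order $j^{-3/2}$ for even $j\ge2$, and it is positive for $j=1$. Also $\kappa_0(\kappa_1(t))\succeq\frac12+\frac t{2\pi}$. Thus $\Theta_3\succeq t\kappa_0(t)\big(\frac12+\frac t{2\pi}\big)$. Since $b_0>0$, we obtain $b_j\ge c(j+1)^{-3/2}$ for all $j$ when $L\ge3$.

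Let $u=\lceil4s\rceil$ and
$$\psi=\frac1u\sum_{l=u}^{2u-1}\Big(\frac{1+t}2\Big)^l=\sum_{j<2u}g_jt^j.$$
Then $\psi(x)=1$ and $0\le\psi\le(1-\|x-x'\|^2/4)^u\le\exp(-s\|x-x'\|^2)$. The $g_j$ are nonnegative and sum to $1$. The identity $\sum_l\binom lj2^{-l}=2$ gives $g_j\le2/u$. By (5), $\|\psi\|^2\le(2/u)(2u)^{3/2}/c=O(\sqrt s)$. ∎

## Appendix C. Proof of the Merging Guarantee (Theorem 1)

**Part (a).** Let $w_i$ be the weights of $\mu_{i,\rho_i}(x)$, and let $\alpha_i=\rho_i/\sum_j\rho_j$. The merged predictor has weights $w=(\alpha_iw_i)_i$. Since $\sum_j\rho_j\ge\lambda$, we have $\lambda\alpha_i^2\le\alpha_i\rho_i$. Convexity of the squared norm and (3) now give
$$F_{X,\lambda}(w)\le\sum_i\alpha_iF_{X_i,\rho_i}(w_i)\le\sum_i\alpha_iv_{i,\rho_i}(x)\le\bar\sigma^2(x).$$
This also proves the first inequality in (b).

**Part (b).** Let $n_i(r)$ count the inputs of agent $i$ within distance $r$ of $x$, and let $n(r)=\sum_in_i(r)$.

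*Step 1: Many nearby inputs make the merged variance small.* Uniform weights on the nearby inputs, together with (R1), give
$$\sigma^2_{X_i,\rho}(x)\le Ar+\rho/n_i(r).$$
Put $s=9(A+1)r$. By (3), every $\rho\in\mathcal R$ with $\rho\le rn_i(r)$ has $v_{i,\rho}(x)\le s$. The smallest element of $\mathcal R$ is at most $\lambda/N$. Therefore
$$\rho_i(s)\ge\min\{\lambda,\;rn_i(r)/2\}\qquad\text{whenever } rn_i(r)\ge\lambda/N.$$
The remaining agents contribute at most $\lambda$ to $rn(r)$. So $rn(r)\ge3\lambda$ implies $\sum_i\rho_i(s)\ge\lambda$, and hence $\bar\sigma^2(x)\le9(A+1)r$.

Now fix $r=\bar\sigma^2(x)/(18(A+1))>0$. The implication just proved forces $rn(r)<3\lambda$. Moreover $r\le1$, because $\bar\sigma^2(x)\le v_{1,\lambda}(x)\le9$.

*Step 2: Few nearby inputs make the pooled variance large.* For any $\psi\in\mathcal H$ with $\psi(x)=1$ and any $w$,
$$1=\Big\langle\psi,\ \phi(x)-\sum_aw_a\phi(x_a)\Big\rangle+\sum_aw_a\psi(x_a).$$
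Applying Cauchy–Schwarz and minimizing over $w$ yields
$$\sigma^{-2}_{X,\lambda}(x)\le\|\psi\|^2+\lambda^{-1}\sum_a\psi(x_a)^2.\tag{7}$$
Let $\Lambda=\log(3+M/\lambda)$, and take $\psi$ from (R2) with parameter $\Lambda/r^2\ge1$. Then $|\psi|\le1$ everywhere, and $|\psi|\le\exp(-\Lambda)$ outside the ball. Thus
$$\sigma^{-2}_{X,\lambda}(x)\le\frac{A\sqrt\Lambda}r+\frac{n(r)}\lambda+\frac{M\exp(-2\Lambda)}\lambda\le\frac{(A+4)\sqrt\Lambda}r.$$
Substituting the value of $r$ completes the proof. ∎

## Appendix D. Proof of the Regret and Communication Bounds (Theorems 2 and 3)

Here $\lambda=1$, and we abbreviate $\sigma_X=\sigma_{X,1}$. Let $\chi=O(\sqrt{\log n})$ be the factor in Theorem 1(b) with $M=n$.

### D.1 Validity of the Confidence Intervals

**Lemma 2.** *With probability at least $1-4/n$, the following holds for every round and each of the $n$ contexts $x$. If $X$ denotes the inputs used in the round, then*
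$$|\bar\mu(x)-h(x)|\le\nu\bar\sigma(x),\qquad\bar\sigma^2(x)\le\chi\,\sigma_X^2(x).$$

*Proof.* We first check calibration. An agent has at most $T$ inputs, and $1/(2N)\le\rho\le1$. If $\|w\|_1\le1/2$, then $F_{X_i,\rho}(w)\ge1/4$. In general, $F_{X_i,\rho}(w)\ge\rho\|w\|_1^2/T$. Together these give
$$F_{X_i,\rho}(w)\ge(1+\|w\|_1)^2/(18NT).$$
Let $F'$ be (1) with $\phi_i$ in place of $\phi$. On the event of Assumption 1,
$$|F'(w)-F_{X_i,\rho}(w)|\le\frac{(1+\|w\|_1)^2}{36NT}\le\frac12F_{X_i,\rho}(w)\qquad\text{for all }w.$$
The weights $w$ of the trained NN minimize $F'$. Hence $F_{X_i,\rho}(w)\le2F'(w)$ and $F'(w)\le\frac32\sigma^2_{X_i,\rho}(x)$.

The residuals $u_l(x)-\widehat u_l(x)$ are independent $\mathcal N(0,F'(w))$ variables. By the chi-squared tail bound, $v_{i,\rho}(x)\in[2F'(w),6F'(w)]$ except with probability $2\exp(-q/32)$. This implies (3). There are at most $n^5$ choices of round, agent, weight decay and context. So calibration fails with probability at most $3/n$, including the failure of Assumption 1.

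We next check that the inputs of a round are independent of their own noise. With stochastic contexts, the selections in a block use only rewards from earlier blocks. With arbitrary contexts, generate the noise from a separate array for each level, which leaves its law unchanged. Whether a context is filed at level $l$ depends on the pairs of lower levels and on $\bar\sigma_l$. Neither $\bar\sigma_l$ nor the timing of the rounds at level $l$ uses the rewards filed there. By induction on level and time, the inputs at level $l$ are independent of the noise array of that level.

The weights in (4) do not use the rewards either. Theorem 1(a) and (2), with $\delta=n^{-4}$, therefore apply to each of the at most $n^3$ pairs of a round and a context. Theorem 1(b) gives the second inequality. ∎

On this event, filtering never removes an optimal context. Moreover, after filtering a set that contains an optimal context, every remaining context has regret at most $4\nu$ times the largest width on that set.

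### D.2 Stochastic Contexts (Theorem 2)

There are $O(\log\log T)$ epochs, each with at most $J$ rounds. This proves the bound on $C_T$. The first epoch and the failure event of Lemma 2 together contribute $O(J|S|)$ to $\mathbb E R_T(S)$.

Consider a context set that agent $i$ receives in epoch $e+1$. Define $\mathcal A_e$ and $p_{e,j}$ for this set by the rules of epoch $e$, and let
$$W_j=\sum_{x\in\mathcal A_e}\prod_{j'<j}\bar\sigma^2_{e,j'}(x),\qquad Z_j=\frac{W_{j+1}}{W_j}=\sum_{x\in\mathcal A_e}p_{e,j}(x)\,\bar\sigma^2_{e,j}(x).$$
We have $W_1\le K\le2^J$, and a minimum is at most a geometric mean. Hence
$$\max_{x\in\mathcal A_e}\sigma_e^2(x)\le W_{J+1}^{1/J}\le2\Big(\prod_jZ_j\Big)^{1/J}\le\frac2J\sum_jZ_j.\tag{8}$$

Fix $j$, and condition on the history before block $(e,j)$. Let $Y$ be the inputs that the agents in $S$ select in this block. They are independent, and those of agent $i$ have a common law. A draw $x_i'$ from $p_{e,j}$ on the new context set has the same law and is independent of $Y$. On the event of Lemma 2, $\bar\sigma^2_{e,j}\le\chi\sigma_Y^2$. So the expectation of $Z_j$, restricted to that event, is at most $\chi\,\mathbb E\sigma_Y^2(x_i')$.

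Order $Y$ by time and agent. Let $s^2_{t,i}\le1$ be the posterior variance of $x_{t,i}$ given its predecessors in $Y$. Removing inputs only increases the variance, so $\mathbb E\sigma_Y^2(x_i')\le\mathbb Es^2_{t,i}$ for every $t$ in the block. By the chain rule for determinants,
$$\ell_e\sum_{i\in S}\mathbb E\sigma_Y^2(x_i')\le\mathbb E\sum_{t,i}s_{t,i}^2\le2\,\mathbb E\sum_{t,i}\log(1+s^2_{t,i})\le2\,\mathbb E\gamma_S.\tag{9}$$
The last step holds because the kernel matrix of $Y$ is a principal submatrix of $\mathbf H_S$.

A selection in epoch $e+1$ has regret at most $4\nu\max_{\mathcal A_e}\sigma_e$. By (8), (9) and Cauchy–Schwarz, the expected regret of $S$ in this epoch is at most
$$J\ell_{e+1}\cdot4\nu\sqrt{4\chi|S|\,\mathbb E\gamma_S/\ell_e}\le16J\nu\sqrt{\chi|S|T\,\mathbb E\gamma_S},$$
where we used $\ell_{e+1}\le2\sqrt{T\ell_e}$. Summing over the epochs proves the theorem. ∎

### D.3 Arbitrary Contexts (Theorem 3)

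Work on the event of Lemma 2, and write $\gamma=\gamma_{[N]}$. A *batch* consists of the inputs filed at level $l$ between consecutive rounds of that level. A completed batch has at least $4^l$ inputs. Every batch has at most $3N\lceil4^l/N\rceil\le3(4^l+N)$ inputs, since fewer than $N$ signals precede its last iteration.

Each input of a batch has $\bar\sigma_l^2>4^{-l}$. Its pooled variance given the earlier batches therefore exceeds $4^{-l}/\chi$. Let $\Sigma$ be the posterior covariance matrix of a completed batch. Adding this batch increases the log-determinant of the level by
$$\log\det(I+\Sigma)\ge\log(1+\operatorname{tr}\Sigma)\ge\log(1+1/\chi)\ge1/(2\chi).$$
The total increase is at most $\gamma$. So each level has at most $2\chi\gamma$ rounds, and $C_T=\widetilde O(\widetilde d)$.

Level $l$ thus holds at most $\min\{NT,\,3(4^l+N)(2\chi\gamma+1)\}$ inputs. Each of them has regret at most $8\nu2^{-l}$. For $l\ge2$ this follows from the previous filter, and for $l=1$ it follows from $|h|\le B$. Using $\min(u,v)\le\sqrt{uv}$, the regret of the level is
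$$O\big(\nu\sqrt{\chi\gamma NT}+\nu\chi\gamma N2^{-l}\big).$$
A selection that passes every level has regret at most $4\nu/n$. Summing over the levels completes the proof. ∎

## Appendix E. Proof of the Lower Bound (Theorem 4)

### E.1 A Polynomial Inequality

Let $P=4Q^2$. Let $\mathcal S$ be the list consisting of $1/P,2/P,\dots,1$ and $P$ copies of $P^{-2}$. Every real polynomial $p$ of degree at most $Q$ satisfies
$$p(0)^2\le4\operatorname{avg}_{s\in\mathcal S}p(s)^2.\tag{10}$$
To see this, let $r$ be the root mean square of $p$ on the grid $\{l/P\}$. Markov's inequality states that $\|p'\|_\infty\le2Q^2\|p\|_\infty$ on $[0,1]$. Hence $\|p\|_\infty\le2\max_l|p(l/P)|\le2\sqrt P\,r$. Applying it again gives $|p(0)|\le|p(P^{-2})|+r$, and (10) follows by squaring.

### E.2 The Random Instance

Take $N$ coordinates of the rows of a Hadamard matrix whose order is the power of two in $[N,2N)$. This gives a list $\mathcal U$ of vectors $u\in\{\pm1\}^N$ with $\operatorname{avg}_{u\in\mathcal U}uu^\top=I$.

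A *type* is a pair $f=(s,u)\in\mathcal S\times\mathcal U$, counted with multiplicity. There are at most $16NQ^2$ types. Let $D=D_0(Q+N)$ for a large absolute integer $D_0$, and write $\mathbb R^k=\bigoplus_f\mathbb R^D$. Define $Z_i:\mathbb R^{2k}\to\mathbb R^k$ by
$$Z_i(v,v')_f=\sqrt{1-s}\;v_f+\sqrt s\;u_iv'_f.$$
Then $\Gamma_{ij}=Z_iZ_j^\top$ multiplies block $f$ by $1-s+su_iu_j$.

Let $O_1,\dots,O_N$ be independent uniformly random orthogonal $k\times k$ matrices. Let $G$ be the $Nk\times Nk$ matrix with blocks $O_i\Gamma_{ij}O_j^\top$. It is positive semidefinite, has rank at most $2k$, and has identity diagonal blocks.

**Contexts.** Put $\tau=k^2P^2/T$ and $\eta=1/(NT)$. We construct unit vectors $x_{i,b}$, for $i\in[N]$ and $b\in[k]$, with kernel matrix exactly
$$(1-\tau-\eta)\mathbf 1\mathbf 1^\top+\tau G+\eta I.\tag{11}$$
The entries of (11) lie in $[1-3\tau,1]$. The kernel is strictly increasing on $[0,1]$, and smoothness gives $\kappa^{-1}(1-z)=1-z/a+O(z^{1+\beta})$. Applying $\kappa^{-1}$ entrywise to (11) therefore gives
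$$\Big(1-\frac{\tau+\eta}a\Big)\mathbf 1\mathbf 1^\top+\frac{\tau G+\eta I}a+E,\qquad\|E\|=O(Nk\tau^{1+\beta}).$$
Both $k$ and $P$ are polynomial in $NQ$. So, for $T\ge(2NQ)^C$ with $C$ large, $\tau$ is small and $\|E\|\le\eta/a$. The last matrix is then positive semidefinite with unit diagonal, and it is the Gram matrix of the required vectors.

Add a unit vector $x_0$ orthogonal to all of them. The full kernel matrix is
$$H=H_0+\tau(G\oplus0)+\eta(I\oplus0),\tag{12}$$
where $H_0$ is deterministic, positive semidefinite and of rank at most $2$. Positivity holds because $0\le\kappa(0)\le1-\tau-\eta$.

In each iteration, agent $i$ receives $\{x_0,x_{i,b}\}$ with $b$ uniform in $[k]$. On the $n=2NT$ received contexts, the first two terms of (12) have rank at most $2k+2$, and the third has trace $1$. Hence $\gamma_{[N]}\le(2k+2)\log(1+n)+1$, and $\widetilde d\le5k$.

**Rewards.** Let $n_0=\lceil2T/k\rceil$ and $\Delta=n_0^{-1/2}$. Draw $\xi\sim\mathcal N(0,I_k)$, and define $m_i\in\mathbb R^k$ by $(m_i)_f=u_i\xi_f$. Set
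$$h(x_0)=0,\qquad h(x_{i,b})=\Delta\,(O_im_i)_b,$$
and use standard Gaussian noise.

We have $m_i=Z_i\theta$ for $\theta=(0,(\xi_f/\sqrt s)_f)$, and $\|\theta\|^2\le P^2\|\xi\|^2$. If $\|\xi\|^2\le2k$, then the vector $\mathbf h$ of mean rewards satisfies
$$\mathbf h\mathbf h^\top\preceq2kP^2\Delta^2(G\oplus0)\preceq H$$
in the semidefinite order. In that case $h$ extends to an element of $\mathcal H$ of norm at most $1$.

### E.3 What the Protocol Can Learn

By a Chernoff bound, with probability at least $1/2$ every $x_{i,b}$ is presented between $T/(2k)$ and $2T/k$ times. Fix index sequences with this property, and fix the protocol's own randomness.

Give the protocol $n_0$ rewards for each $x_{i,b}$ in advance. Their sample means form the vectors $\Delta O_iy_i$, where $y_i=m_i+\epsilon_i$. By rotation invariance, the $\epsilon_i$ are standard Gaussian and independent of $\xi$ and of all the $O_j$. The deviations from the sample means and the rewards of $x_0$ are independent of all these variables, so we fix them too.

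The local kernel matrices are deterministic. By (12), the values of a trained NN of agent $i$ are determined by its coefficients and the vectors $O_j\Gamma_{ji}O_i^\top w$, where $w$ lists the coefficients of the $x_{i,b}$. The values of a random NN can be generated from the vectors $O_jZ_j(g,g')$, for fresh standard Gaussians $g,g'$, together with independent randomness.

We reveal $\xi$ and all the $\epsilon_i$, and then expose the $O_i$ gradually. At each stage, a subspace $U_i$ and the restriction of $O_i$ to it are known. Conditionally, the $O_i$ are independent and uniform among the orthogonal maps with these restrictions. Two moves preserve this property when applied to a known vector.

- A *forward move* reveals $O_iv$ and adds $v$ to $U_i$.
- A *backward move* reveals $O_i^\top w$ and adds it to $U_i$. Its component in $U_i$ is already known, and its other component is uniform on a sphere of known radius in $U_i^\perp$. We generate that component by projecting and rescaling a fresh standard Gaussian $g$. The new subspace then lies in $U_i+\operatorname{span}(g)$.

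Begin with forward moves on the $y_i$. For a trained NN of agent $i$, make a backward move on $w$ and then, for each $j\ne i$, a forward move on $\Gamma_{ji}O_i^\top w$. For a random NN, make forward moves on the $Z_j(g,g')$. These moves determine everything the protocol observes, and hence all its actions. At the end, $\dim U_i\le Q+1$.

Draw the at most $2Q$ fresh Gaussians in advance. Let $\mathcal Z_f\subset\mathbb R^D$ be the span of their $f$-blocks, and let $\mathcal Z=\bigoplus_f\mathcal Z_f$. Let $\mathcal K_r$ be the space of vectors of the form
$$v_f=\sum_{j=1}^NW_j(s,u)\,(y_j)_f,$$
where each $W_j(\cdot,u)$ is a polynomial of degree at most $r$ and $W_j(0,u)$ does not depend on $u$.

The multiplier $1-s+su_iu_j$ has degree one in $s$ and equals $1$ at $s=0$. Hence $\Gamma_{ij}\mathcal K_r\subseteq\mathcal K_{r+1}$. Also $\Gamma_{ij}\mathcal Z\subseteq\mathcal Z$ and $Z_j(g,g')\in\mathcal Z$. Induction on the published NNs gives
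$$U_i\subseteq\mathcal K_Q+\mathcal Z\qquad\text{for all }i.\tag{13}$$

### E.4 A Constant Fraction of the Signal Stays Hidden

The smallest singular value of a $p\times r$ standard Gaussian matrix, with $p\ge r$, is at least $\sqrt p-\sqrt r-t$ with probability at least $1-\exp(-t^2/2)$ (Davidson & Szarek, 2001, Theorem II.13).

For each type $f$, apply this to the matrix $[\xi_f,(\epsilon_1)_f,\dots,(\epsilon_N)_f]$ projected onto $\mathcal Z_f^\perp$. This subspace is independent of the matrix and has dimension at least $D-2Q$. Take $t=\sqrt D/4$ and $D_0$ large. With probability at least $1/2$, all these singular values are at least $\sqrt D/2$, and also $\|\xi\|^2\le2k$.

On this event, take $v\in\mathcal K_Q$ with coefficient vector $W(s,u)\in\mathbb R^N$, and put $w_0=W(0,u)$. Let $\mathbf e_i$ be the $i$-th basis vector. Then
$$(v-m_i)_f=\langle W-\mathbf e_i,u\rangle\,\xi_f+\sum_jW_j(\epsilon_j)_f.$$
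Using the singular value bound, then (10), and then $\operatorname{avg}uu^\top=I$, we obtain
$$\begin{aligned}\operatorname{dist}(v-m_i,\mathcal Z)^2&\ge\frac k4\operatorname{avg}_{s,u}\big(\langle W-\mathbf e_i,u\rangle^2+\|W\|^2\big)\\&\ge\frac k{16}\big(\|w_0-\mathbf e_i\|^2+\|w_0\|^2\big)\ge\frac k{32}.\end{aligned}$$
By (13), the event
$$\mathcal E=\big\{\|\xi\|^2\le2k\ \text{ and }\ \operatorname{dist}(m_i,U_i)^2\ge k/32\ \text{ for all }i\big\}$$
has probability at least $1/2$. It is determined by the exposed information.

### E.5 Final Regret Lower Bound

Condition on the exposed information, and suppose that $\mathcal E$ holds. Then $O_im_i=v+\zeta$, where $v$ is known and $\|v\|^2\le2k$. The vector $\zeta$ is uniform on a sphere of radius at least $\sqrt{k/32}$ in a known subspace $V$, whose codimension is at most $Q+1\le k/8$.

At most $k/4$ coordinates $b$ have $|v_b|>3$. At most $k/4$ basis vectors $\mathbf e_b$ have a projection onto $V$ of squared length below $1/2$. So at least $k/2$ coordinates have neither property. For each of them, $\zeta_b$ has the law of $r\omega$, where $r\ge\sqrt k/8$ and $\omega$ is a coordinate of a uniform unit vector in dimension $\dim V$.

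The variable $\sqrt{\dim V}\,\omega$ tends in law to a standard Gaussian. For $D_0$ large, it follows that $\Pr(\zeta_b\ge4)=\Pr(\zeta_b\le-4)\ge c_0$ for an absolute $c_0>0$. Thus $h(x_{i,b})\ge\Delta$ and $h(x_{i,b})\le-\Delta$ each have conditional probability at least $c_0$.

The actions are fixed by the conditioning. Each presentation of such a context therefore costs at least $c_0\Delta$ in expectation, and each agent has at least $T/4$ such presentations. Consequently,
$$\mathbb E\big[R_T\,\mathbf 1\{\|\xi\|^2\le2k\}\big]\ge c_0\Delta NT/16\ge cN\sqrt{kT}.$$
Some realization of $(\xi,O_1,\dots,O_N)$ with $\|\xi\|^2\le2k$ has at least this expected regret. It is a valid instance with $B=1$. ∎

## Appendix F. Proof of Proposition 1

**Part (a).** Fix an integer $r$, and let $t_l=l/(2r)$ for $0\le l\le r$. Let $\alpha_l$ be the Lagrange weights that extrapolate from these nodes to $t=1$. Then $\sum_l|\alpha_l|\le(4r)^r/r!\le11^r$.

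Put $c_j=\sum_l\alpha_lt_l^j$, so that $c_j=1$ for $j\le r$. The divided differences of $t^j$ on $[0,1]$ are nonnegative. Newton's interpolation formula and its remainder therefore give $0\le c_j\le1$ for all $j$.

For each $l$, take $M'=r\,121^r$ inputs $t_lx+\sqrt{1-t_l^2}\,\mathbf e_{l,b}$, where $x$ and all the $\mathbf e_{l,b}$ are orthonormal. Give each of them weight $\alpha_l/M'$. Expanding (1) and using (6) gives
$$\sigma^2_{X,1}(x)\le\sum_jb_j(1-c_j)^2+\frac2{M'}\sum_l\alpha_l^2\le\bar b(r)+\frac2r=O(r^{-1/2}).$$
Since $\log M=O(r)$, this is the claimed pooled width.

Now give each input to a different agent, and take $h=\kappa(\langle x,\cdot\rangle)$, which has norm $1$. A local NN has expected prediction $\kappa(t_l)^2/(1+\rho)\le\kappa(1/2)<1=h(x)$. Every convex combination therefore has bias at least $1-\kappa(1/2)$.

**Part (b).** Deciding whether two sets $I_1,I_2\subseteq[k]$ intersect requires $\Omega(k)$ bits of randomized communication (Kalyanasundaram & Schnitger, 1992).

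Let $x,\mathbf e_1,\dots,\mathbf e_k$ be orthonormal. Put $\varepsilon=k^{-1/\beta}$ and $x_b^\pm=\sqrt{1-\varepsilon^2}\,x\pm\varepsilon\mathbf e_b$. The first agent holds $\lceil k^2/\varepsilon^2\rceil$ copies of $x_b^+$ for each $b\in I_1$. The second holds as many copies of $x_b^-$ for each $b\in I_2$.

If $b\in I_1\cap I_2$, use uniform weights on the copies of $x_b^\pm$. The first-order terms cancel in
$$\big\|\phi(x)-\tfrac12\phi(x_b^+)-\tfrac12\phi(x_b^-)\big\|^2=\tfrac32-2\kappa\big(\sqrt{1-\varepsilon^2}\big)+\tfrac12\kappa(1-2\varepsilon^2)=O(\varepsilon^{2+2\beta}).$$
Hence $\sigma^2_{X,1}(x)=O(\varepsilon^2/k^2)$.

If the sets are disjoint, choose $j\ge1$ with $b_j>0$, and let
$$v=x-\frac{\sqrt{1-\varepsilon^2}}\varepsilon\Big(\sum_{b\in I_1}\mathbf e_b-\sum_{b\in I_2}\mathbf e_b\Big),\qquad\psi=\langle x,\cdot\rangle^{j-1}\langle v,\cdot\rangle.$$
Then $\psi(x)=1$, $\psi$ vanishes on all inputs, and $\|\psi\|^2\le\|v\|^2/b_j=O(k/\varepsilon^2)$. By (7), which holds for every kernel, $\sigma^2_{X,1}(x)=\Omega(\varepsilon^2/k)$.

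The two cases differ by a factor $\Omega(k)$. For large $k$, an estimate within a factor $k^{1/3}$ therefore decides whether the sets intersect. ∎
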